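\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\Uniform}{\operatorname{Uniform}}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Complete pivoting growth of ordered simple butterfly matrices,\\ two steps at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The growth factor of Gaussian elimination with complete pivoting (GECP) is known exactly for few families of dense matrices. Peca-Medlin found such a family among the simple butterfly matrices, the Kronecker products of $2\times2$ rotations. When the angles are suitably ordered, complete pivoting with column-major tie-breaking agrees with partial and rook pivoting, and the growth factor is an explicit product. We give a short, self-contained proof of this theorem. It splits off the rightmost Kronecker factor and takes elimination steps in pairs, which leaves the four entries of one $2\times2$ block to be estimated. The same estimates show that, for almost every choice of angles, the growth formula holds for every ordering and every tie-breaking rule. This gives the distribution of the GECP growth factor of Haar-butterfly matrices in exact arithmetic, as Peca-Medlin predicted from experiments.
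\end{abstract}

\section{Introduction}

Gaussian elimination (GE) factors a nonsingular matrix by a sequence of rank-one updates. We work in exact arithmetic, and we leave eliminated rows and columns in place as zeros. A GE step on a matrix $S$, with \textit{pivot} $p=S_{rc}\ne0$, then replaces $S$ by
\begin{equation}\label{eq:step}
    S'=S-E,\qquad E_{ij}=\frac{S_{ic}S_{rj}}{p},
\end{equation}
which vanishes in row $r$ and column $c$. From a nonsingular $A\in\mathbb R^{m\times m}$ we obtain pivots $p_1,\dots,p_m$ and \textit{residuals} $A=A^{[1]},A^{[2]},\dots,A^{[m+1]}=0$. The positions of the pivots determine the factorization $PAQ=LU$, where the permutation matrices $P,Q$ record the interchanges that bring the $k$th pivot to position $(k,k)$.

Four schemes for choosing pivots concern us. GE with no pivoting (GENP) takes the $(k,k)$ entry at step $k$. Partial pivoting (GEPP) takes a largest entry, in magnitude, of the first remaining column. Rook pivoting (GERP) starts from that entry and alternates row and column searches until it holds an entry that is largest in both its row and its column. Complete pivoting (GECP) takes a largest entry of the whole residual. Except in Section~\ref{sec:any}, ties are broken in column-major order as in \cite{PM}: the first column wins, and then the first row, in the order left by the earlier interchanges.

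Write $\mx{S}=\max_{i,j}|S_{ij}|$. We call $A$ \textit{completely pivoted} if GENP runs to completion with $|p_k|=\mx{A^{[k]}}$ for every $k$. On such a matrix, all four schemes choose the same pivots. The error analysis of GE depends on the \textit{growth factor}
\[
    \rho(A)=\frac{\max_k\mx{A^{[k]}}}{\mx{A}},
\]
which under GECP equals $\max_k|p_k|/|p_1|$.

Wilkinson \cite{Wi61} proved a quasipolynomial upper bound for GECP growth in 1961. Bisain, Edelman, and Urschel \cite{BEU} improved the exponent, and Shah and Urschel \cite{SU} recently constructed matrices with quasipolynomial growth. Exact values for structured matrices are scarce, because one must control every entry of every residual. Even Kronecker products cause difficulty: they preserve the property of being rook pivoted \cite{EU}, but not that of being completely pivoted. An early positive result, due to Tornheim \cite{T70} (see also \cite{DP}), is that $A\otimes H$ is completely pivoted whenever $A$ is, where $H$ is a Hadamard matrix of order $2$.

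Parker \cite{Pa95} proposed random butterfly matrices as a preprocessing step that makes pivoting unnecessary. For the simple butterfly matrices themselves, Peca-Medlin and Trogdon \cite{PT} computed the GENP, GEPP, and GERP growth factors. Peca-Medlin \cite[Theorem 2]{PM} then treated GECP under an ordering condition on the angles. That proof, the only earlier one we know, splits off the leftmost Kronecker factor of the butterfly matrix $B$. The residuals then mix the smaller butterfly matrix with its own partially eliminated forms. To close the induction, \cite{PM} bounds a whole family of combinations $\eta B-\varepsilon B^{(k)}$ with $|\varepsilon|\le|\eta-\varepsilon|$, using block formulas from \cite{PT} for the intermediate forms $B^{(k)}$ and separate arguments for the two halves of the elimination.

\subsection{Outline of results}

Our purpose is a simpler proof of \cite[Theorem 2]{PM}, stated below as Theorem~\ref{thm:main}. We split off the \textit{rightmost} factor, as in Tornheim's result. Each residual then involves at most two consecutive residuals of the smaller matrix (Lemma~\ref{lem:two}), so the only extra information the induction needs is a bound on the ratio of consecutive pivots (Proposition~\ref{prop:append}). Section~\ref{sec:def} fixes notation and Section~\ref{sec:main} gives the proof, which relies on no result of \cite{PM}, \cite{PT}, or \cite{T70}.

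Section~\ref{sec:any} is not needed for that proof. There we use the same estimates to obtain the growth formula for every ordering and every tie-breaking rule, outside an explicit null set of angles (Theorem~\ref{thm:any}). This answers a question left open in \cite[Section 4]{PM}.

\section{Growth factors of simple butterfly matrices}

\subsection{Simple butterfly matrices}\label{sec:def}

The Kronecker product $A\otimes C$ has $(i,j)$ block $A_{ij}C$, and it obeys the mixed-product rule $(A\otimes C)(A'\otimes C')=AA'\otimes CC'$. For $\bt\in[0,2\pi)^n$, the \textit{simple (scalar) butterfly matrix} of order $2^n$ is
\[
    B(\bt)=R_{\theta_n}\otimes\cdots\otimes R_{\theta_1},\qquad
    R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}.
\]
The factors are indexed as in the proof of \cite[Proposition 3]{PM}. If $\bt\sim\Uniform([0,2\pi)^n)$, then $B(\bt)$ is called a \textit{Haar-butterfly matrix} \cite{Tr19}.

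It is convenient to rescale the rotations. Put
\[
    T_t=\begin{bmatrix}1&t\\-t&1\end{bmatrix},\qquad
    J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
    \tau(\theta)=\min(|\tan\theta|,|\cot\theta|)\in[0,1].
\]
We write $R_\theta=\cos\theta\,T_{\tan\theta}$ if $|\tan\theta|\le1$, and $R_\theta=\sin\theta\,JT_{-\cot\theta}$ otherwise. The mixed-product rule gives
\begin{equation}\label{eq:normal}
    B(\bt)=\gamma\,\Pi M,\qquad M=T_{t_n}\otimes\cdots\otimes T_{t_1},\qquad |t_j|=\tau(\theta_j),
\end{equation}
where $\gamma\ne0$ is a scalar and $\Pi$ is a signed permutation matrix. If $|\tan\theta_j|\le1$ for all $j$, then $\Pi=I$.

\subsection{GECP growth factor for ordered angles}\label{sec:main}

Let $Y_1,\dots,Y_n$ be independent, each distributed as $|X|$ conditioned on $|X|\le1$, where $X$ is a standard Cauchy variable.

\begin{theorem}[\cite{PM}]\label{thm:main}
\leavevmode
\begin{enumerate}
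\item[(a)] If $|\tan\theta_n|\le\cdots\le|\tan\theta_1|\le1$, then $B(\bt)$ is completely pivoted. Its GENP, GEPP, GERP, and GECP factorizations coincide, and
\begin{equation}\label{eq:growth}
    \rho(B(\bt))=\prod_{j=1}^n\bigl(1+\tau(\theta_j)^2\bigr).
\end{equation}
\item[(b)] Let $\bt\sim\Uniform([0,2\pi)^n)$, and let $\tilde{\bt}$ be a rearrangement of $\bt$ with $\tau(\tilde\theta_n)\le\cdots\le\tau(\tilde\theta_1)$. Then almost surely the GEPP, GERP, and GECP factorizations of $B(\tilde{\bt})$ coincide, and $\rho(B(\tilde{\bt}))$ is distributed as $\prod_{j=1}^n(1+Y_j^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Formulas (7) and (9) of \cite{PM} are printed with a maximum where our $\tau$ has a minimum. The minimum, which is what appears in \cite{PT}, is the intended quantity. Indeed, for $n=1$ and $\tan\theta=1/2$ the growth factor is $5/4$ and not $5$. Also, with the maximum, the ordering in (b) would reverse the ordering in (a).
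\end{remark}

We will deduce the theorem by appending one factor at a time, using the following proposition.

\begin{proposition}\label{prop:append}
Let $|t|\le1$, and let $A$ be completely pivoted, with pivots $p_1,\dots,p_m$ satisfying
\begin{equation}\label{eq:ratio}
    |p_{k+1}|\le(1+t^2)|p_k|\qquad\text{for all }k.
\end{equation}
Then $A\otimes T_t$ is completely pivoted. Its pivots are
\begin{equation}\label{eq:pivots}
    p_1,\ (1+t^2)p_1,\ p_2,\ (1+t^2)p_2,\ \dots,\ p_m,\ (1+t^2)p_m,
\end{equation}
and this sequence again satisfies \eqref{eq:ratio}.
\end{proposition}

The only computation required is that of two consecutive GE steps.

\begin{lemma}\label{lem:two}
Let $S$, $p=S_{rc}$, $E$, and $S'$ be as in \eqref{eq:step}, and let $t\in\mathbb R$. A GE step on $S\otimes T_t$ at the upper left entry of block $(r,c)$ has pivot $p$, and it leaves the matrix $W$ whose $(i,j)$ block is
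\begin{equation}\label{eq:block}
    \begin{bmatrix}S'_{ij}&tS'_{ij}\\-tS'_{ij}&S_{ij}+t^2E_{ij}\end{bmatrix}.
\end{equation}
A further step, at the lower right entry of block $(r,c)$, has pivot $(1+t^2)p$ and leaves $S'\otimes T_t$.
\end{lemma}

\begin{proof}
The first pivot column has blocks $S_{ic}(1,-t)^\top$, and the first pivot row has blocks $S_{rj}(1,t)$. So the first step turns block $(i,j)$ into
\[
    S_{ij}\begin{bmatrix}1&t\\-t&1\end{bmatrix}-E_{ij}\begin{bmatrix}1&t\\-t&-t^2\end{bmatrix},
\]
which is \eqref{eq:block}. If $i=r$ or $j=c$, then $E_{ij}=S_{ij}$, and this block is zero apart from its lower right entry $(1+t^2)S_{ij}$. Hence the second pivot is $(1+t^2)p$, and the second step changes only the lower right entry of each block. It subtracts $(1+t^2)E_{ij}$ there, leaving $S_{ij}-E_{ij}=S'_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:append}]
Apply GENP to $A\otimes T_t$. By Lemma~\ref{lem:two} and induction on $k$, step $2k-1$ has residual $S\otimes T_t$ and pivot $p_k$, where $S=A^{[k]}$, while step $2k$ has residual $W$ and pivot $(1+t^2)p_k$. The first of these pivots is a largest entry because $\mx{S}=|p_k|$ and $|t|\le1$. For the second, note that $|E_{ij}|\le|p_k|$ by \eqref{eq:step}. With $p_{m+1}=0$, the entries of \eqref{eq:block} therefore satisfy
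\begin{equation}\label{eq:bounds}
    |tS'_{ij}|\le|S'_{ij}|\le|p_{k+1}|\le(1+t^2)|p_k|,
    \qquad
    |S_{ij}+t^2E_{ij}|\le(1+t^2)|p_k|.
\end{equation}
Thus $A\otimes T_t$ is completely pivoted. The ratios of consecutive terms of \eqref{eq:pivots} are, in magnitude, alternately equal to $1+t^2$ and at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both parts, the matrix has the form \eqref{eq:normal} with $|t_n|\le\cdots\le|t_1|\le1$. Start from the $1\times1$ matrix $[1]$ and append $T_{t_n},T_{t_{n-1}},\dots,T_{t_1}$ on the right. Since $|t|$ never decreases, each application of Proposition~\ref{prop:append} supplies the hypothesis of the next. So $M$ is completely pivoted. By \eqref{eq:pivots}, its first pivot is $1$ and its largest is $\prod_j(1+t_j^2)$. This proves (a), where $\Pi=I$.

In (b), almost surely $|t_j|<1$ for all $j$. By the mixed-product rule, $M=LU$ is the Kronecker product of the factorizations
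\[
    T_{t_j}=\begin{bmatrix}1&0\\-t_j&1\end{bmatrix}\begin{bmatrix}1&t_j\\0&1+t_j^2\end{bmatrix},
\]
so the multipliers $L_{ik}=M^{[k]}_{ik}/M^{[k]}_{kk}$, $i>k$, have magnitude less than $1$. Consequently the first remaining column of $\gamma\Pi M^{[k]}$ has a unique largest entry, and that entry is also largest in the whole matrix. GEPP, GERP, and column-major GECP all select it, and they all pass to the residual $\gamma\Pi M^{[k+1]}$. By induction on $k$, the three factorizations coincide and the growth factor is that of $M$. This is the product in \eqref{eq:growth}, which does not depend on the order of the angles.

Finally, $\tau(\theta_j)$ is the tangent of the distance from $\theta_j$ to $\frac\pi2\mathbb Z$, and these distances are independent and uniform on $[0,\frac\pi4]$. Hence $\mathbb P(\tau(\theta_j)\le y)=\frac4\pi\arctan y=\mathbb P(Y_j\le y)$ for $0\le y\le1$.
\end{proof}

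For $t=1$, hypothesis \eqref{eq:ratio} is automatic, since $\mx{S'}\le\mx{S}+\mx{E}\le2|p_k|$. Proposition~\ref{prop:append} then becomes Tornheim's theorem, as quoted in \cite[Proposition 4]{PM}, for nonsingular $A$. The idea of appending the small factor on the right, so that pivots come in pairs, belongs to that Hadamard setting \cite{T70,DP}. The last assertion of Lemma~\ref{lem:two} is also a case of a standard identity for Schur complements of Kronecker products. What we add is the ratio bound \eqref{eq:ratio}, which lets the argument work for $|t|<1$ and is inherited by the product. The reduction \eqref{eq:normal}, and the use of $|L_{ik}|<1$ to identify the GEPP pivots, follow \cite{PT}.

\begin{remark}
The three factorizations in (b) also coincide on the null set where some $|t_j|=1$. Suppose this happens exactly for $j\le s$. Then $\Pi=\Pi'\otimes I_{2^s}$ moves the rows in consecutive groups of $2^s$ and keeps the order within each group. By the formula for $L$, a pivot of $M$ can tie in its column only with later rows of its own group. The interchanges exchange whole groups, one row at a time, so those rows still come after the pivot row. The tie is therefore broken in favor of the pivot of $M$.
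\end{remark}

\subsection{Other orderings and tie-breaking rules}\label{sec:any}

The experiments in \cite[Section 2.3]{PM} show that, for unordered angles, the GECP permutations can be irregular and depend on how ties are broken. The computed growth factors nevertheless matched \eqref{eq:growth} in every trial. The explanation is that the bounds \eqref{eq:bounds} are generically strict away from the pivot.

\begin{theorem}\label{thm:any}
Suppose that $\tau(\theta_1),\dots,\tau(\theta_n)$ are distinct and lie in $(0,1)$. Then GECP on $B(\bt)$, with any tie-breaking rule, has growth factor \eqref{eq:growth}. In particular, the GECP growth factor of a Haar-butterfly matrix is distributed as $\prod_{j=1}^n(1+Y_j^2)$.
\end{theorem}

By a \textit{run} we mean an execution of GECP with arbitrary choices among tied entries. Call a nonsingular matrix \textit{rigid} if all runs have the same sequence of pivot magnitudes and if, in every run, each pivot is strictly larger in magnitude than the other entries in its row and column of the residual.

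\begin{proposition}\label{prop:rigid}
Let $0<|t|<1$, and let $A$ be rigid, with pivot magnitudes $q_1,\dots,q_m$ satisfying $q_{k+1}<(1+t^2)q_k$ for all $k$. Then $A\otimes T_t$ is rigid, with pivot magnitudes $q_1,(1+t^2)q_1,\dots,q_m,(1+t^2)q_m$.
\end{proposition}

\begin{proof}
Fix a run on $A\otimes T_t$. Suppose its residual at step $2k-1$ is $S\otimes T_t$, where $S$ is the $k$th residual of some run on $A$. This holds for $k=1$. Since $|t|<1$, the pivot is a diagonal entry of a block $(r,c)$ with $|S_{rc}|=q_k$. We may assume it is the upper left entry, because exchanging the two rows and the two columns of every block only replaces $t$ by $-t$.

Pivoting on $S_{rc}$ continues the run on $A$. By rigidity, $\mx{S'}=q_{k+1}<(1+t^2)q_k$, where $q_{m+1}=0$, and $S_{rc}$ is strictly largest in its row and column. The pivot of $S\otimes T_t$ is then strictly largest in its row and column too, and $|E_{ij}|<q_k$ for all $(i,j)\ne(r,c)$. By \eqref{eq:block} and $t\neq0$, the lower right entry of block $(r,c)$ is the unique largest entry of $W$. Step $2k$ must select it. By Lemma~\ref{lem:two}, this pivot has magnitude $(1+t^2)q_k$ and the next residual is $S'\otimes T_t$, which completes the induction.
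\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Signed permutations of rows and columns, and nonzero scalings, carry runs to runs and preserve their growth factors. Reordering Kronecker factors only permutes rows and columns. By \eqref{eq:normal}, it therefore suffices to treat $M$ with $0<|t_n|<\cdots<|t_1|<1$. Build $M$ from $[1]$ as before. Once $T_{t_{j+1}}$ has been appended, the ratios of consecutive pivot magnitudes are at most $1+t_{j+1}^2<1+t_j^2$, so Proposition~\ref{prop:rigid} applies at each stage. Thus every run on $M$ has growth factor $\prod_j(1+t_j^2)$. Uniform angles satisfy the hypothesis almost surely, and the distribution of the product was found above.
\end{proof}

\section{Conclusions and future directions}

When GE steps are taken in pairs, the complete pivoting theorem for ordered simple butterfly matrices reduces to the two estimates \eqref{eq:bounds}. Their strict forms give the same growth factor for any ordering and any tie-breaking rule, provided the $\tau(\theta_j)$ are distinct and lie in $(0,1)$.

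We have not treated arbitrary tie-breaking for the remaining angles. These include the Sylvester Hadamard case, where every $\tau(\theta_j)=1$ and the second step of a pair need not be forced. The argument also depends on the Kronecker structure, so it does not cover the nonsimple or diagonal butterfly matrices of \cite{PM}.

\begin{thebibliography}{99}

\bibitem{BEU}
A.~Bisain, A.~Edelman, and J.~Urschel.
A new upper bound for the growth factor in Gaussian elimination with complete pivoting.
\textit{Bull. London Math. Soc.}, 57, 2025.

\bibitem{DP}
J.~Day and B.~Peterson.
Growth in Gaussian elimination.
\textit{Amer. Math. Monthly}, 95(6):489--513, 1988.

\bibitem{EU}
A.~Edelman and J.~Urschel.
Some new results on the maximum growth factor in Gaussian elimination.
\textit{SIAM J. Matrix Anal. Appl.}, 45, 2024. arXiv:2303.04892.

\bibitem{Pa95}
D.~S. Parker.
Random butterfly transformations with applications in computational linear algebra.
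Technical report, UCLA, 1995.

\bibitem{PM}
J.~Peca-Medlin.
Complete pivoting growth of butterfly matrices and butterfly Hadamard matrices.
arXiv:2410.06477, 2024.

\bibitem{PT}
J.~Peca-Medlin and T.~Trogdon.
Growth factors of random butterfly matrices and the stability of avoiding pivoting.
\textit{SIAM J. Matrix Anal. Appl.}, 44, 2023. arXiv:2203.15921.

\bibitem{SU}
R.~Shah and J.~Urschel.
Entry growth in Gaussian elimination.
arXiv:2608.19189, 2026.

\bibitem{T70}
L.~Tornheim.
Maximum pivot size in Gaussian elimination with complete pivoting.
Technical report, Chevron Research Co., Richmond, CA, 1970.

\bibitem{Tr19}
T.~Trogdon.
On spectral and numerical properties of random butterfly matrices.
\textit{Appl. Math. Lett.}, 95, 2019. arXiv:1710.00087.

\bibitem{Wi61}
J.~H. Wilkinson.
Error analysis of direct methods of matrix inversion.
\textit{J. ACM}, 8(3):281--330, 1961.

\end{thebibliography}

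\end{document}
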